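# Limits of the Strengthened Test for Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For faithfully convex constraints, Wolkowicz characterized optimality in a convex program by the cone of directions of constancy of one weighted sum of the equality constraints. We determine how far this test extends to other finite convex constraints. For a class of functions closed under affine substitutions and the addition of affine functions, there are three possibilities: every admissible choice of weights works; one well-chosen sum always works, but an arbitrary one need not; or no bounded number of sums works. We characterize each case by the line segments in the graphs of the functions. We then find the exact worst-case number of nonnegatively weighted sums needed for $m$ constraints on $R^n$. It is $\max\{1,\min\{m,n\}-1\}$ for differentiable constraints. Without differentiability, it is $\min\{m,n\}$, except that one sum suffices when $n=2$.

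**Key Words.** Characterization of optimality, cones of directions of constancy, faithfully convex functions, aggregation of constraints, polyhedral cones, lower bounds.

## 1. Introduction

We study the *convex program*

$$\text{(P)}\qquad \mu=\inf\{f(x): g^k(x)\le 0,\ k\in\mathcal P=\{1,\dots,m\}\},$$

in which $f,g^k:R^n\to R$ are convex but need not be differentiable. Let $\mathcal P^=$ index the constraints that vanish on the whole feasible set. Optimality of a feasible point $x^*$ can be tested, with no constraint qualification, by a multiplier rule on the cone $D^=_{\mathcal P^=}(x^*)$ of directions along which all these constraints are constant (Refs. 1–2). Wolkowicz (Ref. 3, Theorem 3.1) showed that, for differentiable faithfully convex constraints, one may use the larger cone $D_h^=(x^*)$ of a single *aggregate*

$$h=\sum_{k\in\mathcal P^=}\alpha_kg^k,\qquad \alpha_k\ge0. \tag{1}$$

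The weights need only be *admissible*, meaning that $\alpha_k>0$ whenever $g^k$ is not affine. Recall that a convex function is *faithfully convex* if affinity on a segment forces affinity on the line through that segment.

Examples 3.2 and 3.3 of Ref. 3 show that particular weights can fail without faithful convexity. In both examples, however, other weights succeed. This leaves two questions. For which functions is one aggregate enough? When it is not enough, how many are needed?

We answer both. Theorem 3.1 identifies the largest affinely closed class for which all admissible weights work, and the largest for which some weights work. From any one function outside the second class, it constructs programs that need arbitrarily many aggregates. Theorem 4.1 gives the exact worst-case number for every $m$ and $n$. In particular, there is a program on $R^n$, with one $C^\infty$ constraint and $n-1$ linear ones, that needs $n-1$ aggregates. For that program, every valid test by aggregates uses exactly the original cone $D^=_{\mathcal P^=}(x^*)$, so aggregation gives no strengthening at all. We also show that the nondifferentiable extension stated in Remark 3.1 of Ref. 3 is false.

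The closest later work is on facial reduction (Ref. 4), which builds a sequence of aggregates, each nonnegative on the common zero set of its predecessors. Bounds on the length of such sequences, and their improvement under partial polyhedrality, are given in Ref. 5. Lower bounds on this length do not answer our questions, because our aggregates may change sign. For instance, the familiar chain

$$x_1^2\le0,\qquad x_k^2-x_{k-1}\le0,\quad k=2,\dots,n, \tag{2}$$

(e.g., Ref. 6, Example 3.1) requires $n$ reduction steps, but one aggregate suffices by Ref. 3. We borrow the chaining pattern of (2). The link between polyhedrality and the existence of multipliers goes back to Mirkil (Ref. 7), whose theorem we use; see Ref. 8 for later closedness criteria.

## 2. Preliminaries

Standard facts of convex analysis are used as in Ref. 9. The feasible set $F$ is assumed nonempty, and $\mathcal P(x)$ indexes the constraints active at $x$. Inner products are written by juxtaposition, vector inequalities are componentwise, and

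$$K^+=\{\phi:\phi d\ge0\text{ for all }d\in K\}.$$

Cones contain $0$ but need not be convex. A *polyhedral cone* is a finitely generated convex cone.

For a convex function $u$, the *cone of directions of affinity* and the *cone of directions of constancy* at $x$ are

$$A_u(x)=\{d: u(x+td)=u(x)+t\,u'(x;d)\text{ for all small }t>0\},$$

$$D_u^=(x)=\{d\in A_u(x):u'(x;d)=0\}.$$

Fix $x^*\in F$. We write $p_k(d)=(g^k)'(x^*;d)$ and $A_k=A_{g^k}(x^*)$, and we usually omit $x^*$. Each remainder $g^k(x^*+td)-g^k(x^*)-tp_k(d)$ is nonnegative for $t>0$. Hence the aggregate (1) satisfies

$$D_h^==\Big\{d\in\bigcap_{\alpha_k>0}A_k:\ \sum_k\alpha_kp_k(d)=0\Big\}. \tag{3}$$

Let $W$ be a nonnegative matrix with $r$ rows and with columns indexed by $\mathcal P^=$. Its rows define aggregates $h_1,\dots,h_r$, and we put

$$D_W=D^=_{h_1}\cap\dots\cap D^=_{h_r}.$$

The identity matrix gives $D^=_{\mathcal P^=}$, which lies in every $D_W$. The test associated with $D=D_W$ is the system

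$$\phi+\sum_{k\in\mathcal P(x^*)}\lambda_k\phi^k\in D^+,\qquad \phi\in\partial f(x^*),\quad \phi^k\in\partial g^k(x^*),\quad\lambda_k\ge0. \tag{4}$$

Since $F-x^*\subset D$, consistency of (4) implies that $x^*$ is optimal. We call $D$ *valid* if, conversely, (4) is consistent for every convex $f$ that is minimized over $F$ at $x^*$. The *aggregation number* $\nu$ of the constraints at $x^*$ is the least $r\ge1$ for which some $W$ with $r$ rows gives a valid cone.

All our lower bounds use the following observation. If $f$ is linear and (4) is consistent, then there are $\lambda_k\ge0$ with

$$f(d)+\sum_{k\in\mathcal P(x^*)}\lambda_kp_k(d)\ge0,\qquad\text{for all }d\in\operatorname{cl}\operatorname{conv}D. \tag{5}$$

For the upper bounds, we first discard the constraints outside $\mathcal P^=$.

**Lemma 2.1.** Every constraint of the subsystem $g^k\le0$, $k\in\mathcal P^=$, vanishes on the solution set of that subsystem. A cone $D_W$ that is valid for the subsystem at $x^*$ is valid for (P).

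**Proof.** By averaging, there is $\hat x\in F$ with $g^k(\hat x)<0$ for all $k\notin\mathcal P^=$. Suppose that $z$ solves the subsystem and $g^l(z)<0$ for some $l\in\mathcal P^=$. Then the points of $(\hat x,z]$ near $\hat x$ are feasible and have $g^l<0$, which is impossible.

Now let $x^*$ solve (P). The Kuhn–Tucker theorem, with the Slater point $\hat x$, gives $\lambda_k\ge0$ such that $x^*$ minimizes

$$f+\sum_{k\in\mathcal P(x^*)\setminus\mathcal P^=}\lambda_kg^k$$

subject to the subsystem. Apply validity to this objective, and use the sum rule for subdifferentials. □

If $\mathcal P^=$ is empty, then $h=0$ gives a valid cone. In proving upper bounds, we may therefore assume the *normal form*

$$\mathcal P^==\mathcal P,\qquad x^*=0.$$

In this form, let $g=(g^k)$, $p=(p_k)$, and $A=\bigcap_kA_k$, and set

$$C=\{d:p(d)\le0\},\qquad B=\Big\{\sum_k\lambda_k\phi^k:\lambda_k\ge0,\ \phi^k\in\partial g^k(0)\Big\}.$$

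The cone of feasible directions is

$$T=\operatorname{cone}F=A\cap C=\{d\in A:p(d)=0\}=D^=_{\mathcal P^=}.$$

The origin is optimal iff $\partial f(0)$ meets $T^+$. Consequently,

$$D\text{ is valid iff }T^+\subset D^+-B. \tag{6}$$

In particular, $T$ is valid.

**Lemma 2.2.** In normal form, $D=D_W$ is valid in each of the following cases:

(i) $D\subset Q\subset A$ for a set $Q$ such that $\Gamma=\{(d,y):d\in Q,\ y\ge p(d)\}$ is a polyhedral cone;

(ii) $C\cap\operatorname{cl}\operatorname{conv}D=\{0\}$.

**Proof.** (i) Let $\phi\in T^+$. If $(d,y)\in\Gamma$ and $y\le0$, then $d\in T$, so $\phi d\ge0$. By Farkas' lemma, there is $\lambda\ge0$ with $\phi d+\lambda y\ge0$ on $\Gamma$. Thus $0$ minimizes $\phi d+\lambda p(d)$ over the convex cone $Q$. Since $\partial p_k(0)=\partial g^k(0)$, some element of $\phi+B$ lies in $Q^+\subset D^+$.

(ii) The polar of the convex cone $D^+-B$ is $C\cap\operatorname{cl}\operatorname{conv}D=\{0\}$. So $D^+-B$ is dense and, being convex, equals $R^n$. □

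## 3. Tests with a Single Function

Call a convex function $u$ *finitely ruled* if, for every $x$, the cone $A_u(x)$ is a union of finitely many polyhedral cones, on each of which $u'(x;\cdot)$ is linear. Call it *polyhedrally ruled* if, in addition, every $A_u(x)$ is convex.

If $u$ is differentiable, then $A_u(x)$ is generated by the convex set

$$\{d:u(x+d)=u(x)+\nabla u(x)d\}.$$

In that case, both notions say that $A_u(x)$ is always a polyhedral cone.

A nonempty class $\mathcal G$ of finite convex functions, in any numbers of variables, is *affinely closed* if $u\circ L+a\in\mathcal G$ whenever $u\in\mathcal G$, $L$ is an affine map, and $a$ is an affine function. Such a class contains all affine functions. The finitely ruled functions form an affinely closed class, and so do the polyhedrally ruled ones.

**Theorem 3.1.** Let $\mathcal G$ be affinely closed. Consider all programs with constraints in $\mathcal G$, at all their feasible points.

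(a) The cone $D_h^=$ is always valid, for all admissible weights, iff every member of $\mathcal G$ is polyhedrally ruled.

(b) We always have $\nu=1$ iff every member of $\mathcal G$ is finitely ruled. The weights can then be taken positive; they may depend on $x^*$, but not on $f$.

(c) Suppose that some $u\in\mathcal G$, defined on $R^q$, is not finitely ruled. Then, for every $r\ge2$, there is a program with at most $qr$ variables and $2r$ constraints in $\mathcal G$ for which $\nu\ge r$ at the origin.

The next lemma extracts from $u$ a block that can be chained as in (2).

**Lemma 3.1.** Under the hypothesis of (c), there are $v,a\in\mathcal G$ and a linear function $b$, on a space of dimension at most $q$, such that $v(0)=a(0)=0$ and:

(i) if $v(z)\le0$ and $a(z)\le0$, then $v(z)=a(z)=0$ and $bz\le0$;

(ii) for every $M$, there is $d\in D_v^=(0)\cap A_a(0)$ with $a'(0;d)=1$ and $bd\ge M$.

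**Proof.** We may assume that the defining property fails at $0$ and that $u(0)=0$. Write $\sigma=u'(0;\cdot)$. For $\ell\in\partial u(0)$, the function $u-\ell$ is nonnegative, and

$$K_\ell=\operatorname{cone}\{z:u(z)=\ell z\}=\{d\in A_u(0):\sigma(d)=\ell d\}$$

is a convex cone. The union of these cones is $A_u(0)$.

*Case 1: some $K=K_\ell$ is not polyhedral.* We claim that there is a subspace $L$ with

$$K^++L^\perp\subsetneq(K\cap L)^+. \tag{7}$$

If $d\in\operatorname{cl}K\setminus K$, take $L=Rd$. Then $-d$ lies in the right-hand side but not in the left. If $K$ is closed, then $K^+$ is not polyhedral. Mirkil's theorem (Ref. 7) states that a closed convex cone in $R^q$ is polyhedral if all its linear images are closed. So some $K^++L^\perp$ is not closed, and (7) follows.

By (7), there is a linear function $b$ on $L$, nonpositive on $K\cap L$, with no linear extension that is nonpositive on $K$. Extend it to a subspace $H$ of largest possible dimension, subject to $b\le0$ on $K\cap H$. Then $H\ne R^q$. Choose $V\supset H$ of one dimension more, extend $b$ linearly to $V$, and let $a$ be a linear function on $V$ with null space $H$. By maximality,

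$$\text{no real }\lambda\text{ satisfies }b\le\lambda a\text{ on }K\cap V. \tag{8}$$

Suppose that $a$ takes both signs on $K\cap V$. For $d^\pm\in K\cap V$ with $ad^\pm=\pm1$, we have $bd^++bd^-\le0$. Then $\lambda=\sup bd^+$ is finite and contradicts (8). So, after a change of sign, $a\ge0$ on $K\cap V$. Now (8) gives

$$\sup\{bd:d\in K\cap V,\ ad=1\}=+\infty .$$

Hence (i) and (ii) hold with $v$ the restriction of $u-\ell$ to $V$.

*Case 2: every $K_\ell$ is polyhedral.* Suppose that, for each $\ell$, there is $\kappa_\ell>0$ with

$$\operatorname{dist}(d,K_\ell)\le\kappa_\ell\,(\sigma(d)-\ell d),\qquad\text{for all }d\in A_u(0). \tag{9}$$

Let $\ell'\in\partial u(0)$ and $d\in K_{\ell'}$, and let $\bar d$ be the point of $K_\ell$ nearest to $d$. Since $\ell'\bar d\le\sigma(\bar d)=\ell\bar d$, we get

$$0\le\sigma(d)-\ell d=(\ell'-\ell)d\le(\ell'-\ell)(d-\bar d)\le\kappa_\ell\|\ell'-\ell\|\,(\sigma(d)-\ell d).$$

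Therefore $K_{\ell'}\subset K_\ell$ whenever $\|\ell'-\ell\|<1/\kappa_\ell$. As $\partial u(0)$ is compact, finitely many of the cones $K_\ell$ cover $A_u(0)$. This contradicts the choice of $u$.

So, for some $\ell$, no constant satisfies (9). Write $K_\ell=\{d:b_id\le0,\ i=1,\dots,N\}$. By Hoffman's bound (Ref. 10), $\operatorname{dist}(d,K_\ell)$ is at most a constant times $\max\{0,b_1d,\dots,b_Nd\}$. Hence, for one function $b=b_i$, the ratio $bd/(\sigma(d)-\ell d)$ is unbounded above on $A_u(0)\setminus K_\ell$. Take $v=0$ and $a=u-\ell$. □

**Proof of Theorem 3.1.** *Part (c).* Take $v,a,b$ from Lemma 3.1. With vector variables $z^1,\dots,z^r$, and with $z^0=0$, consider

$$\text{minimize }f=-bz^r,\quad\text{subject to } v(z^i)\le0,\quad a(z^i)-bz^{i-1}\le0,\quad i=1,\dots,r. \tag{10}$$

At a feasible point, $bz^{i-1}\le0$ implies $a(z^i)\le bz^{i-1}\le0$. Lemma 3.1(i) then gives

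$$v(z^i)=a(z^i)=bz^{i-1}=0,\qquad bz^i\le0.$$

By induction, all constraints belong to $\mathcal P^=$ and the origin is optimal.

Let $W$ have fewer than $r$ rows, and let $W'$ consist of its columns for the constraints $a(z^i)-bz^{i-1}\le0$. Choose $y\ne0$ with $W'y=0$, scaled so that its first nonzero entry is $y_j=1$. For $M\ge1+\max_i|y_i|$, take $\bar d$ as in Lemma 3.1(ii). Define

$$d^i=0\quad(i<j),\qquad d^i=(y_i+bd^{i-1})\,\bar d\quad(i\ge j).$$

Inductively, $y_i+bd^{i-1}\ge1$ and $bd^i\ge M$ for $i\ge j$. The vector $d=(d^1,\dots,d^r)$ is a direction of affinity of every constraint. The slope of $v(z^i)$ along it is $0$, and the slope of $a(z^i)-bz^{i-1}$ is $y_i$. By (3), $d\in D_W$. These slopes do not depend on $M$, whereas $f(d)\le-M$. So no multipliers satisfy (5), and $\nu\ge r$.

*Part (b).* Necessity follows from (c). For sufficiency, pass to normal form. The cone $A$ is a finite union of polyhedral cones, on each of which $p$ is linear. List generators $d^1,\dots,d^N$ of all these cones, scaled so that $g(d^i)=p(d^i)$, and put $y^i=p(d^i)$.

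Tucker's theorem (Ref. 11) states that, for any vectors $y^1,\dots,y^N\in R^m$, there are $\alpha\in R^m_+$ and $c\in R^N_+$ with

$$\alpha y^i\ge0,\quad c_i+\alpha y^i>0\quad\text{for all }i,\qquad \sum_ic_iy^i\le0,\qquad \alpha-\sum_ic_iy^i>0.$$

These relations force $\sum_ic_i\,\alpha y^i=0$, so

$$I=\{i:c_i>0\}=\{i:\alpha y^i=0\}.$$

Rescale $c$ so that $\sum_ic_i<1$, and let $z=\sum_ic_id^i$. Since $g(0)=0$, convexity gives

$$g(z)\le\sum_ic_iy^i\le0.$$

Thus $z\in F$, so $g(z)=0$ and both inequalities are equalities. In particular, $\alpha>0$.

Moreover, equality holds in Jensen's inequality for a combination with positive weights on $0$ and on each $d^i$, $i\in I$. An affine minorant of $g^k$ that is exact at $z$ is therefore exact at all these points, and hence on their convex hull. It follows that

$$Q=\Big\{\sum_{i\in I}t_id^i:t_i\ge0\Big\}$$

lies in $A$ and that $p$ is linear on $Q$.

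Let $h=\alpha g$ and $d\in D_h^=$. By (3), $d$ lies in one of the polyhedral cones that make up $A$. So $d=\sum_it_id^i$, with $t_i\ge0$ and

$$0=\alpha p(d)=\sum_it_i\,\alpha y^i.$$

Hence $t_i=0$ for $i\notin I$. Thus $D_h^=\subset Q$, and Lemma 2.2(i) applies.

*Part (a).* Suppose that the constraints are polyhedrally ruled and in normal form. For admissible weights, (3) gives $D_h^=\subset A$. The set $\{(d,y):d\in A,\ y\ge p(d)\}$ is convex and is a finite union of polyhedral cones, so it is polyhedral. Lemma 2.2(i) applies with $Q=A$.

For the converse, (c) leaves only the case in which some $A_u(x)$ is not convex. Choose $d^1,d^2\in A_u(x)$ with $d^1+d^2\notin A_u(x)$, and let $e=(1,1)$. Subtracting a suitable supporting affine function from $u(x+z_1d^1+z_2d^2)$, we obtain $w\in\mathcal G$ on $R^2$ with

$$w\ge0,\qquad w(0)=w'(0;e)=0,\qquad w(te)>0\quad\text{for }t>0.$$

Both unit vectors lie in $A_w(0)$, with slopes $\pi_1,\pi_2\ge0$. Also $\pi_1+\pi_2>0$, since otherwise $w(te)=0$ for small $t>0$. The four constraints

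$$w(z)\le0,\qquad-\pi_1z_1-\pi_2z_2\le0,\qquad z_1-z_2\le0,\qquad z_2-z_1\le0$$

have $F=\{0\}$. If $h$ is their sum, both unit vectors lie in $D_h^=$, so $e\in\operatorname{conv}D_h^=$. Since $p(e)\le0$, condition (5) fails for $f=-z_1$. □

**Example 3.1.** Faithfully convex functions are polyhedrally ruled, since $A_u(x)$ is then a subspace on which $u'(x;\cdot)$ is linear. Finite polyhedral convex functions are polyhedrally ruled as well.

A convex function that is quadratic on each of finitely many polyhedra covering $R^n$ is finitely ruled. Indeed, the Hessian of each piece is positive semidefinite on the direction space of that piece, so its zero directions form a subspace there. The test of Ref. 3 therefore holds, with arbitrary admissible weights, for all differentiable functions of this kind.

The nondifferentiable ones can behave differently. Let $H(s)=s^2/2$ for $|s|\le1$, and $H(s)=|s|-1/2$ otherwise. The function

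$$u(x)=|x_1-x_2|+H(\min\{x_1,x_2\})=\max\{x_1-x_2+H(x_2),\ x_2-x_1+H(x_1)\}$$

is convex and piecewise quadratic. Here $A_u(0)$ consists of the two nonnegative half-axes, so $u$ is finitely but not polyhedrally ruled.

Finally, the Euclidean norm on $R^2$ is not finitely ruled. Thus all three cases of Theorem 3.1 occur.

**Remark 3.1.** Remark 3.1 of Ref. 3 asserts that faithful convexity and differentiability can both be dropped if $\operatorname{conv}D_h^=$ and $(D_h^=)^+-B$ are closed. For differentiable constraints, that remark yields the sufficiency in Theorem 3.1(a). Without differentiability, the assertion is false. Let

$$g^1=\max\{|x_2|,x_1^2\},\qquad g^2=x_1,\qquad h=g^1+g^2.$$

Then $F=\{0\}$ and

$$D_h^==\{d:d_1=-|d_2|\},\qquad B=\{\phi:\phi_1\ge0\}.$$

Both sets in question are polyhedral, hence closed. But $(-1,0)\in C\cap\operatorname{conv}D_h^=$, so (5) fails for $f=x_1$.

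## 4. Number of Functions Needed

We now determine the worst case in each dimension.

**Theorem 4.1.** Let $m,n\ge1$. Consider all systems of $m$ finite convex constraints on $R^n$, at all their feasible points.

(a) For differentiable constraints, the largest value of $\nu$ is

$$\max\{1,\ \min\{m,n\}-1\}.$$

It is attained with one $C^\infty$ constraint and all the others affine.

(b) Without differentiability, the largest value of $\nu$ is $\min\{m,n\}$ if $n\ne2$, and $1$ if $n=2$.

(c) For any fixed system, almost every positive matrix $W$ with $n$ rows satisfies $D_W(x)=D^=_{\mathcal P^=}(x)$ at all $x\in F$ simultaneously.

**Proof.** The lower bounds are trivial when they equal $1$. The others follow from Examples 4.1–4.3 below, after adding unused variables and inactive constraints such as $x_1-1\le0$. These additions do not affect the arguments. Here we prove (c) and the upper bounds.

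*Upper bound in (a).* Pass to normal form. Let $G$ be the Jacobian of $g$ at $0$, and let $\rho$ be its rank. The system $Gd<0$ has no solution, so $\rho\le\min\{m-1,n\}$. Let $r$ be the number in (a), and choose $W>0$ with $r$ rows and $\operatorname{rank}WG=\min\{r,\rho\}$. By (3),

$$D_W=\{d\in A:WGd=0\}.$$

If $\rho\le r$, then $D_W=T$. Otherwise $\rho=n=r+1$. Then $D_W$ is a cone contained in a line, so it is closed and convex. Also $C\cap D_W\subset T=\{0\}$, and Lemma 2.2(ii) applies.

*Part (c).* We adapt the classical dimension count for generic linear combinations of equations. Let $g=(g^k)_{k\in\mathcal P^=}$ have $q$ components. Suppose that $W>0$ and $d\in D_W(x)\setminus D^=_{\mathcal P^=}(x)$ for some $x\in F$. By (3), there is $y\ne0$ with

$$Wy=0,\qquad g(x+td)=ty\quad\text{for small }t>0.$$

Choose $l$ with $y_l\ne0$. On the open set $R^{n(q-1)}\times\{z:g^l(z)\ne0\}$, let $\Phi_l$ be the map that completes the columns $W_k$, $k\ne l$, to an $n\times q$ matrix by setting

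$$W_l=-\sum_{k\ne l}W_k\,g^k(z)/g^l(z).$$

This is a locally Lipschitz map between spaces of the same dimension $nq$. It is constant, with value $W$, as $z$ runs through a short open segment of points $x+td$. Thus $W$ is the image of a point at which $\Phi_l$ is nondifferentiable or has a singular derivative. By Rademacher's theorem and the area formula (Ref. 12, Chapter 3), the image of all such points has measure zero. Taking the union over $l$ proves (c).

*Upper bound in (b).* The identity matrix gives $\nu\le m$, and (c) gives $\nu\le n$. It remains to show that $\nu=1$ when $n=2$. We use normal form and argue by the dimension of $F$.

*Suppose that $\dim F=2$.* Each $g^k$ vanishes on an open set and is therefore nonnegative. So $h=\sum_kg^k$ has $D_h^==T$.

*Suppose that $\dim F=1$.* Choose $w\ne0$ in the relative interior of $F$; then $p(w)=0$.

If $-w\in C$, sublinearity shows that $p$ is invariant under translations along $Rw$. Its range then consists of at most two rays. Choose $\alpha>0$ orthogonal to no nonzero vector in this range. By (3), $D^=_{\alpha g}=T$.

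If $-w\notin C$, there is $b\in B$ with $bw<0$. Let $h$ be the sum of those $g^k$ that are nonnegative on $R^2$, and put $D=D_h^=$. We claim that every nonzero $\ell\perp w$ lies in $D^+-B$. This is clear if $-\ell\in B$, so assume otherwise.

Every subgradient of $g^k$ at $w$ is orthogonal to $w$, and is thus also a subgradient at $0$. Hence, if $g^k$ takes a negative value, all its subgradients at $w$ are positive multiples of $\ell$. Suppose that $d\in D$ and $\ell d<0$, and scale $d$ so that $h(d)=0$. For small $t>0$, the nonnegative constraints vanish at $w+t(d-w)$, and the others are negative there. This gives a feasible point outside $Rw$, a contradiction. So $\ell\in D^+$, which proves the claim.

The convex cone $D^+-B$ now contains $w^\perp$ and $-b$. It therefore contains $\{\phi:\phi w\ge0\}\supset T^+$, and (6) applies.

*Suppose that $F=\{0\}$.* For nonzero $d\in C$, put $J(d)=\{k:p_k(d)=0\}$. Since $d$ is not a feasible direction,

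$$d\notin A_k\quad\text{for some }k\in J(d). \tag{11}$$

Choose $\beta$ in the relative interior of the convex cone

$$N=\{\alpha\ge0:\alpha g\ge0\text{ on }R^2\},$$

and let $Z$ be the zero set of $\beta g$. For $\alpha\in N$, we have $\beta-\varepsilon\alpha\in N$ for some $\varepsilon>0$, so $\alpha g$ vanishes on $Z$. Let

$$K=\operatorname{cl}\operatorname{cone}Z=\operatorname{cl}D^=_{\beta g}.$$

If $C\cap K=\{0\}$, Lemma 2.2(ii) applies to $\beta g$. Otherwise, choose a nonzero $e\in C\cap K$ for which $J=J(e)$ is maximal. Since $\beta p(e)\ge0$, the support of $\beta$ lies in $J$.

Some $g^k$, $k\in J$, takes a negative value. If not, all these functions would vanish on $Z$, and vectors of $\operatorname{cone}Z$ near $e$ would be feasible directions. Hence there is $\alpha\ge0$, with support exactly $J$, such that $\alpha g$ takes a negative value. So does the sublinear function $\alpha p\le\alpha g$. The zero set of $\alpha p$ is then the boundary of the planar convex cone $\{\alpha p\le0\}$, and consists of two rays. One of them contains $e$. By (3) and (11), $e\notin D^=_{\alpha g}$. Thus $D^=_{\alpha g}$ is $\{0\}$ or a single ray.

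Suppose that it contains a nonzero $d\in C$. Then $p_k(d)=0$ and $d\in A_k$ for all $k\in J$. Hence $d\in D^=_{\beta g}\subset K$, and (11) gives $J(d)\supsetneq J$. This contradicts maximality. So Lemma 2.2(ii) applies to $\alpha g$. □

**Example 4.1.** *A $C^\infty$ program with $m=n\ge2$ and $\nu\ge n-1$.* Let $\theta$ be a convex $C^\infty$ function on $R$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Put

$$\pi_x(s)=x_1+x_2s+\dots+x_ns^{n-1}+s^n,$$

and define

$$f(x)=x_n,\qquad g^k(x)=x_k\quad(k<n),\qquad g^n(x)=\int_0^1\theta(-\pi_x(s))\,ds.$$

The function $g^n$ is convex, nonnegative, and $C^\infty$. It vanishes iff $\pi_x\ge0$ on $[0,1]$.

If $g^n(x)=0$ and $x\ne0$, the first nonzero coordinate of $x$ is positive. Conversely, let the first nonzero coordinate of $d$ be positive. Then $\sum_id_is^{i-1}\ge0$ on some interval $[0,\delta]$, and the term $s^n$ makes $\pi_{td}\ge0$ on $[\delta,1]$ for small $t>0$. Since $\nabla g^n(0)=0$, we conclude that $A_n=D^=_{g^n}(0)$ is the cone of lexicographically nonnegative vectors. Also,

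$$F=\{(0,\dots,0,t):t\ge0\},\qquad\mathcal P^==\mathcal P,$$

and the origin is optimal.

Suppose that the first $n-1$ columns of $W$ are linearly dependent. Let $y\in R^{n-1}$ be a dependence whose first nonzero entry is positive. For every $M$, the vector $d=(y,-M)$ lies in $D_W$, with $p(d)=(y,0)$ and $f(d)=-M$. So (5) fails. A valid $W$ therefore has at least $n-1$ rows.

The last two examples use a homogenization. Let $\varphi_1,\varphi_2,\dots$ be finitely many functions that vanish at $0$ and are finite and convex on the ball $\|z\|<2\delta$ in $R^{n-1}$. Define

$$\hat\varphi_k(z,t)=\sup\{\phi z+t(\varphi_k(w)-\phi w):\|w\|\le\delta,\ \phi\in\partial\varphi_k(w)\}.$$

This function is finite and sublinear on $R^n$, and

$$\hat\varphi_k(z,1)=\varphi_k(z)\qquad\text{for }\|z\|\le\delta.$$

Let $e=(0,\dots,0,1)$. If the inequalities $\varphi_k\le0$ force $z=0$, then the inequalities $\hat\varphi_k(x)\le0$ force $x\in Re$. Indeed, they also hold at $e+\varepsilon x$, which can be rescaled to a point $(z,1)$ with $z$ small.

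**Example 4.2.** *A program with $m=2$, $n=3$, and $\nu=2$.* With $z=(\xi,\eta)$, let

$$\varphi_1=(\max\{0,\eta^2-\xi\})^2,\qquad\varphi_2=\xi,\qquad g^k=\hat\varphi_k,\qquad f=\eta.$$

Then $F\subset Re$, and both constraints are nonnegative on this line. So $\mathcal P^==\mathcal P$ and the origin is optimal.

For any $\alpha\ge0$, the function $\alpha_1\varphi_1+\alpha_2\varphi_2$ vanishes along a curve $\xi(\eta)=o(|\eta|)$. If $\alpha_2=0$, take $\xi=\eta^2$. If $\alpha_2>0$, use the implicit function theorem, noting that $\varphi_1$ is $C^1$ with $\nabla\varphi_1(0)=0$. For small $\eta$, the direction $d=(\xi(\eta),\eta,1)$ lies in $D^=_{\alpha g}$, with $p(d)=o(|\eta|)$ and $f(d)=\eta$. Letting $\eta\uparrow0$ violates (5).

**Example 4.3.** *A program with $m=n\ge3$ and $\nu=n$.* Write $z=(z_1,\dots,z_{n-3},\xi,\eta)$, and set $z_0=0$ and $s=\max\{-\xi,0\}$. Define

$$\begin{aligned}
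\varphi_k&=z_k^2-z_{k-1},\qquad k=1,\dots,n-3,\\
\varphi_{n-2}&=(\max\{0,\ \eta^2-\xi,\ -2\xi\})^7-z_{n-3},\\
\varphi_{n-1}&=\max\{\xi,\ \eta-\xi+s^2\},\\
\varphi_n&=\max\{\eta,\ \eta-\xi+s^2+s^6\sin(1/s)\},
\end{aligned}$$

where the oscillating term is $0$ at $s=0$. The function $s^2+s^6\sin(1/s)$ is $C^1$, with derivative $0$ at $s=0$ and second derivative $2+O(s^2)$ for $s>0$. So all the $\varphi_k$ are convex near the origin. For small $\delta$, put

$$g^k=\hat\varphi_k\quad(k<n),\qquad g^n=\max\{\hat\varphi_n,\ \eta-\xi/2+t^2\},\qquad f=-t.$$

The inequalities $\varphi_k\le0$, $k<n$, give $z_1=\dots=z_{n-3}=0$ and $\eta^2\le\xi\le0$. Hence $F\subset Re$. Since $g^n(te)\ge t^2$, we get $F=\{0\}$.

Near the origin, $\varphi_n\ge\max\{\eta,\eta-\xi\}\ge\eta-\xi/2$, and the last inequality is strict when $\xi\ne0$. It follows that $\hat\varphi_n\ge\eta-\xi/2$ everywhere, so $p_k=\hat\varphi_k$ for all $k$. It also follows that

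$$(z,1)\in A\quad\text{and}\quad p(z,1)=\varphi(z),\qquad\text{if }\|z\|\le\delta\text{ and }\xi\ne0. \tag{12}$$

Let $W\ge0$ have rank less than $n$. We show that $e\in\operatorname{cl}D_W$. Since $p(e)=0$ and $f(e)=-1$, this violates (5).

If the last column of $W$ is zero, then $e\in D_W$. Otherwise, choose $y\ne0$ with $Wy=0$. If $y$ does not have entries of both signs, some column of $W$ is zero, and we replace $y$ by the corresponding unit vector. Scale $y$ so that its first nonzero entry is $y_j=1$. Then $j<n$, and $y_n\le0$ if $j=n-1$. By (12), it suffices to find arbitrarily small $z$ with

$$\xi\ne0,\qquad\varphi(z)=\tau y\quad\text{for some }\tau>0. \tag{13}$$

If $j=n-1$, take $z_1=\dots=z_{n-3}=0$ and $(\xi,\eta)=\tau(1,y_n)$, with $\tau$ small.

If $j\le n-2$, define, for small $\tau>0$,

$$z_k=(z_{k-1}+\tau y_k)^{1/2}\quad(1\le k\le n-3),\qquad s=\tfrac12(z_{n-3}+\tau y_{n-2})^{1/7},$$

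$$\xi=-s,\qquad\eta=-s-s^2+\tau y_{n-1}.$$

The radicands before the $j$th vanish, and the $j$th equals $\tau$. Inductively, each later one is at least $\tau^{1/2}-O(\tau)\ge\tau$. Thus $s$ is a positive continuous function of $\tau$, we have $\tau\le(2s)^7$, and $z\to0$ as $\tau\downarrow0$.

For small $\tau$, the last entry attains each of the three maxima in the definition of $\varphi$. Hence

$$\varphi_k(z)=\tau y_k\quad(k<n),\qquad\varphi_n(z)=\tau y_{n-1}+s^6\sin(1/s).$$

The remaining equation in (13) is

$$\sin(1/s)=(y_n-y_{n-1})\,\tau/s^6.$$

Its right-hand side tends to $0$, while its left-hand side takes both values $\pm1$ on every interval $0<\tau<\tau_0$. By the intermediate value theorem, it has arbitrarily small solutions $\tau$. This proves (13). Every valid $W$ therefore has rank $n$.

**Remark 4.1.** In Examples 4.1 and 4.3, aggregation cannot enlarge the cone of Refs. 1–2, however many aggregates are used. In Example 4.3, a valid $W$ has full column rank. In Example 4.1, its first $n-1$ columns are independent, and its last column is nonzero, since otherwise $(0,\dots,0,-1)\in D_W$ would violate (5). In both cases, (3) gives

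$$D_W=D^=_{\mathcal P^=}.$$

Moreover, in (10) and in each example of this section, one linear objective defeats every family that is too small. The lower bounds on the number of aggregates therefore hold even when the weights may depend on $f$. They concern linear combinations of the constraints, as in Ref. 3. The nonlinear combination $\sum_{k\in\mathcal P^=}\max\{g^k,0\}$ always gives a valid cone, but by Lemma 2.1 that cone is again $D^=_{\mathcal P^=}$.
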